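# A SHARP THRESHOLD FOR INTERMEDIATE SUPERVISION, ASSUMING THE HARDNESS OF NOISY PARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Labels for the intermediate steps of a computation can make a hard function easy to learn, but uncurated data covers only some of the steps. We study how large that coverage must be. The target is computed by a Boolean circuit of fixed fan-in $k$. Each gate is selected independently with probability $p$, and only the selected gates and the output are ever labeled. We show that the worst-case threshold for efficient learning is exactly $p=1-1/k$, assuming subexponential hardness of learning parity with noise (LPN). For fixed $p$ above the threshold, every circuit is learnable under every input distribution from one label per example. This takes polynomial time when the wiring is known, and quasi-polynomial time when only the order of the gates is known. Below the threshold, under LPN, even weak learning takes time $2^{s^{\Omega(1)}}$ for some formulas of size $s$ with known wiring and a non-uniform input distribution. The formula and the distribution are fixed before the gates are selected. In the same regime and under the same assumption, every circuit has an implementation, with extra random inputs, whose intermediate labels can be simulated from its final answers alone.

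## 1 INTRODUCTION

Large language models benefit from data that spells out intermediate steps, and learning theory offers an explanation. When every gate of a circuit is labeled, the circuit can be learned one gate at a time (Rivest & Sloan, 1988; Wies et al., 2023; Malach, 2023). When only its output is labeled, learning is cryptographically hard (Kearns & Valiant, 1994).

Anonymous (n.d.) propose that pretraining data lies between these extremes. A corpus contains easy tasks that happen to be steps of harder ones, and these supervise the model implicitly. They prove that a small amount of a Sum task makes Parity learnable. They also find experimentally that a code interpreter is learned faster when each intermediate value is labeled on about one example in 300.

In that experiment labels are rare, but every step is labeled eventually. An uncurated corpus is sparse in a second way: some steps are never written down. We ask how many steps can be missing. We model the absence of curation by choosing the covered steps at random, independently of the computation.

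The two kinds of sparsity behave differently. Making labels rare costs only more samples. Leaving steps uncovered leads to a computational phase transition. For circuits with two-input gates and known wiring, covering a random 51% of the gates suffices for polynomial-time learning. Under subexponential LPN, covering 49% does not suffice in the worst case.

The positive direction follows from a branching-process bound. The main work is to show that no algorithm does better. Below the threshold, large connected sets of unlabeled gates can appear, but their location is unknown when the circuit is built. The circuit must therefore hide a hard problem in whichever gates turn out to be unlabeled.

### 1.1 Contributions

Our results are as follows. Throughout, $k\ge2$ and $p$ are fixed.

1. For $p>1-1/k$, every circuit of fan-in $k$ is learnable under every distribution. The time is polynomial given the wiring, and quasi-polynomial given only the order of the gates (Theorem 1).
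2. For $p<1-1/k$, under subexponential LPN, some formulas of logarithmic depth and known wiring require time $2^{s^{\Omega(1)}}$ under some input distribution. This holds even if every example carries all the available labels (Theorem 3).
3. The same two theorems give the worst-case threshold $1-1/b$ for wirings in which $O(b^r)$ paths of length $r$ end at each gate, for every real $b\in(1,k]$.
4. For $p<1-1/k$, under the same assumption, every circuit can be compiled so that its intermediate labels are useless to efficient learners. The compiled circuit reads extra inputs drawn from a keyed distribution (Theorem 4).

### 1.2 Related Work

**Learning from Intermediate Steps.** Rivest & Sloan (1988) learn a circuit gate by gate with predictors that abstain rather than err. Our learner is a variant of theirs. Wies et al. (2023), Malach (2023) and Joshi et al. (2025) prove guarantees for complete chains of thought. Daniely (2026) shows that layerwise SGD learns hierarchies in which every label is a simple function of earlier labels. Abbe et al. (2021) use a related condition on Fourier coefficients. These are sufficient conditions for learning. We determine when a random set of labels stops being sufficient. Emadi (2026) studies the spacing of intermediate checks from a statistical viewpoint, whereas our obstruction is computational.

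**Hardness with Intermediate Labels.** Joshi et al. (2026) show that learning can remain hard when traces come from several different implementations of one function. Here there is a single implementation, and each label is identified with its gate. As in Kearns & Valiant (1994), our hard function is a decryption map. We use the LPN problem of Blum et al. (1993).

**Circuits that Resist Probing.** Ishai et al. (2003), Ajtai (2011) and Ananth et al. (2018) protect computations against an observer of some of their wires. We borrow secret sharing and recursive composition from this work. Their circuits use randomness hidden from the observer, whereas ours are deterministic and all their inputs are public. We also use the read-once amplifier of Moore & Shannon (1956) and Valiant (1984), and the masked truth tables of Damgård et al. (2017). The value $1/b$ is the familiar critical probability for percolation on trees (Lyons, 1990). To our knowledge, the new contribution is a hardness construction that works all the way to this critical point.

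## 2 THEORY

We first define the data, then the relevant property of the architecture and the learner. We then state the results and explain the proofs, which appear in Appendix A.

### 2.1 Data Distributions

A circuit has $s$ wires, listed in topological order. Each wire is an input bit or a gate. A gate computes an arbitrary Boolean function of at most $k$ earlier wires. The last gate computes the target $f$. The *wiring* is the underlying directed graph, without the gate functions.

First, a circuit and an input distribution $\mathcal D$ are fixed. Then a set $R$ of *supervised* gates is drawn. It contains the last gate, and every other gate independently with probability $p$. The learner is told $R$. We write $q=1-p$ and consider two kinds of data.

**Multi-task data.** For any $g\in R$, the learner can draw examples $(x,g(x))$ with $x\sim\mathcal D$.

**Multi-label data.** The learner draws examples $(x,(g(x))_{g\in R})$ with $x\sim\mathcal D$.

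In both cases it must predict $f(x)$ from a fresh $x$ alone. Our upper bound uses the weaker, multi-task data. Our lower bounds allow the stronger, multi-label data.

### 2.2 Architecture and Training

Let $N_r(u)$ be the number of directed paths with $r$ edges that end at wire $u$, so that $N_0(u)=1$. Define
$$w(u)=\sum_{r\ge0}q^rN_r(u),\qquad \chi=\max_u w(u).$$
A wiring has *growth* $(A,b)$ if $N_r(u)\le Ab^r$ for all $u$ and $r$. If also $qb<1$, then $\chi\le A/(1-qb)$. Every wiring of fan-in $k$ has growth $(1,k)$.

Call a wire *visible* if it is an input or a supervised gate. The *boundary* $\partial g$ of a gate $g$ is the set of visible wires that reach $g$ by a path whose interior gates are all unsupervised. The values on $\partial g$ determine $g$.

The learner has a size parameter $B$ and handles the supervised gates in order. For each $g$ it uses a family of candidate sets. If the wiring is known, the only candidate is $\partial g$. Otherwise the candidates are all sets of at most $B$ earlier visible wires. Call an input *clean* for $g$ if no earlier predictor abstains on it.

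- Draw $m$ fresh examples for $g$. Keep the clean ones, and evaluate the earlier predictors on them.
- For each candidate $Q$, tabulate the label against the pattern of values on $Q$. Discard $Q$ if some pattern receives both labels.
- On a clean input, predict a value if every remaining table has an entry for that input and all these entries agree. Otherwise abstain.

### 2.3 Results

We begin above the threshold.

**Theorem 1.** *Fix $\epsilon,\delta\in(0,1)$ and a wiring of fan-in at most $k$, and let $B=\lceil 2k^2\chi^2\ln(2s/\delta)\rceil$. For all gate functions and every $\mathcal D$, the learner uses multi-task data to reach error at most $\epsilon$, with probability at least $1-\delta$ over $R$ and the examples. Its time and sample complexity are*

- *$\mathrm{poly}(s,2^B,1/\epsilon,1/\delta)$ if the wiring is known;*
- *$\mathrm{poly}(s^B,1/\epsilon,1/\delta)$ if only the order of the wires and $B$ are known.*

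Any upper bound on $\chi$ may be used in its place. If $p=1-1/k+\Delta$ with $\Delta>0$, then $\chi\le1/(k\Delta)$. With known wiring the time is then $(s/\delta)^{O(1/\Delta^2)}\mathrm{poly}(1/\epsilon)$. The theorem rests on the following bound.

**Lemma 2.** *With probability at least $1-\delta/2$ over $R$, every gate satisfies $|\partial g|\le B$.*

Below the threshold we use the following assumption. The best known attacks take time $2^{O(n/\log n)}$ (Blum et al., 2003).

**Assumption (subexponential LPN).** *For every $\eta\in(0,1/2)$ there is $\alpha>0$ such that the following holds for large $n$. Draw $\sigma\in\{0,1\}^n$ uniformly. No circuit of size $2^{n^\alpha}$ distinguishes, with advantage above $2^{-n^\alpha}$, independent samples $(a,\langle\sigma,a\rangle\oplus e)$ from uniform bits. Here $a$ is uniform, $e\sim\mathrm{Bernoulli}(\eta)$, and the inner product is modulo two.*

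A learner's running time includes the time needed to evaluate its predictor.

**Theorem 3.** *Assume subexponential LPN. Fix $k\ge2$, $b\in(1,k]$ and $p<1-1/b$. There are constants $\gamma,A>0$ and, for infinitely many $s$, a tree wiring with $s$ wires, fan-in at most $k$, depth $O(\log s)$ and growth $(A,b)$, with the following property.*

*Consider any learner that knows the wiring, receives multi-label data and runs in time $2^{s^\gamma}$. For large $s$, there are gate functions and a distribution $\mathcal D$, chosen independently of $R$, for which its predictor $h$ satisfies*
$$\Pr[h(x)=f(x)]\le\tfrac12+2^{-s^\gamma}.$$
*The probability is over $R$, the training process and $x\sim\mathcal D$.*

Taking $b=k$ shows that the threshold for fan-in $k$ is $1-1/k$. The next theorem shows that the failure is not tied to a particular target function.

**Theorem 4.** *Assume subexponential LPN, and fix $k\ge2$ and $p<1-1/k$. There are $\gamma>0$ and a randomized polynomial-time compiler with the following properties, for every large power of four $n$.*

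*The compiler maps a circuit $C$ with at most $n$ wires to a circuit $C'$ of fan-in at most $k$ and a sampler $\mathcal Z$ of padding strings. The sampler is generated without reading $C$. The wiring of $C'$ depends only on $n$ and the number of inputs of $C$.*

*(a) For every $x$, $\Pr_{z\sim\mathcal Z}[C'(x,z)\ne C(x)]\le2^{-n^\gamma}$.*

*(b) Fix $x_1,\dots,x_m$ with $m\le2^{n^\gamma}$. An efficient simulator, given only $R$ and the pairs $(x_i,C(x_i))$, produces multi-label examples of $C'$. No algorithm running in time $2^{n^\gamma}$ and given $R$ distinguishes them from true examples on $(x_i,z_i)$, with $z_i\sim\mathcal Z$, with advantage above $2^{-n^\gamma}$. The advantage is over $R$, the compiler and the examples. The simulator produces the paddings without using the labels.*

Thus an efficient learner for $C'$ with intermediate labels yields an equally accurate learner for $C$ without them, up to negligible error. One runs it on simulated examples and pads the test input in the same way.

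Both theorems use a gadget that we call a *vault*. It decodes one bit from a public input, and with constant probability its supervised gates reveal nothing about that bit. The *view* of a vault on one example consists of its inputs and the values of its supervised gates. Here every gate of the vault, including its top gate, is supervised with probability $p$.

**Lemma 5.** *Assume subexponential LPN. Fix $k\ge2$ and $b\in(1,k]$ with $qb>1$. There are constants $\theta,\kappa>0$ such that, for every large $n=4^t$, there is a formula $V$ of size $\mathrm{poly}(n)$ and fan-in at most $k$ with the following properties. Its wiring is fixed and its gate functions depend on a key. Given the key, a bit $v$ can be efficiently encoded as a random input $\mathrm{Enc}(v)$.*

*(a) For every key and every $v$, $\Pr[V(\mathrm{Enc}(v))\ne v]\le2^{-\sqrt n}$.*

*(b) An event "$V$ is shielded", determined by which gates of $V$ are supervised, has probability at least $\theta$.*

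*(c) Suppose $V$ is shielded and the key is uniform. The views of $2^{O(n^\kappa)}$ encodings of arbitrary fixed bits can be simulated efficiently, without the bits or the key. Algorithms running in time $2^{O(n^\kappa)}$ have distinguishing advantage $2^{-\Omega(n^{2\kappa})}$.*

To see the idea, consider a tree of XOR gates computing a secret parity. When $qb>1$, with constant probability many leaves are joined to the root by unsupervised paths. Their key bits then affect no supervised gate in the tree. This alone is not enough, because Gaussian elimination recovers them from labels of any later gate that exposes the parity.

We therefore put LPN noise in the input and remove it inside the circuit. One large error-correcting step would almost surely contain a supervised gate. Instead we use many three-gate steps, each of which squares the error. Between them we split the bit into random shares and recombine them by XOR trees. These trees increase the error by a constant factor, which squaring overcomes. They also restore the probability that an unsupervised route exists, which each correction step reduces.

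## 3 EXAMPLES

We illustrate the threshold on two tasks considered by Anonymous (n.d.).

### 3.1 Parity

Compute a secret parity by the running sum $g_i=g_{i-1}\oplus\sigma_ix_i$. Then $w(g_i)\le1+q(w(g_{i-1})+1)$, so $\chi\le2/p$. By Theorem 1, any constant fraction of the steps suffices for polynomial-time learning.

Now compute the same parity by a balanced binary tree. The susceptibility $\chi$ is at most $1/(2p-1)$ for $p>1/2$, but it grows polynomially with the size of the tree for $p<1/2$. The same function can thus fall on either side of the condition in Theorem 1, depending on how its steps are organized.

### 3.2 Code Interpretation

Theorem 1 extends to gates over any fixed alphabet $\Sigma$, with $|\Sigma|^B$ in place of $2^B$ in the proof. A program that repeatedly updates one variable modulo ten has the wiring of a running sum. Any constant coverage therefore suffices.

The labeling rate on covered steps has no threshold. If every supervised task occurs with probability at least $\rho$ in a mixture, collecting the examples for Theorem 1 costs a factor of $1/\rho$, up to logarithms. By contrast, under subexponential LPN, programs whose lines combine two earlier values can remain hard when any fixed fraction below one half of the lines is covered.

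## 4 DISCUSSION

Our results separate the amount of intermediate supervision from its coverage. Rare labels can be compensated for by more data. Insufficient coverage cannot be compensated for efficiently, in the worst case and under subexponential LPN. The critical coverage is set by how quickly a computation branches backwards from its result.

Several limits remain. We do not settle the critical value $p=1-1/b$ itself. The lower bound concerns the worst wiring of a given growth, and other wirings of that growth may be easier. The hard input distribution depends on the secret key, and we do not know the threshold under uniform inputs. Finally, our upper bound uses lookup tables rather than SGD, although the lower bounds apply to every training method.

## REFERENCES

E. Abbe, E. Boix-Adserà, M. Brennan, G. Bresler, and D. Nagaraj. The staircase property: How hierarchical structure can guide deep learning. *NeurIPS*, 2021.

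M. Ajtai. Secure computation with information leaking to an adversary. *STOC*, 2011.

P. Ananth, Y. Ishai, and A. Sahai. Private circuits: A modular approach. *CRYPTO*, 2018.

Anonymous. Implicit intermediate supervision for learning complex functions. Manuscript under double-blind review, n.d.

A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.

A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.

I. Damgård, J. B. Nielsen, M. Nielsen, and S. Ranellucci. The TinyTable protocol for 2-party secure computation, or: Gate-scrambling revisited. *CRYPTO*, 2017.

A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

S. M. Emadi. The critical horizon: Inspection design principles for multi-stage operations and deep reasoning. arXiv:2602.09394, 2026.

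Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. *CRYPTO*, 2003.

N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro. A theory of learning with autoregressive chain of thought. *COLT*, 2025.

N. Joshi, R. Magen, N. Srebro, N. Tsilivis, and G. Vardi. Learning to think from multiple thinkers: How chain-of-thought heterogeneity affects efficient learnability. arXiv:2604.24737, 2026.

M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 1994.

R. Lyons. Random walks and percolation on trees. *Annals of Probability*, 1990.

E. Malach. Auto-regressive next-token predictors are universal learners. arXiv preprint, 2023.

E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 1956.

R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.

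L. Valiant. Universal circuits. *STOC*, 1976.

L. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 1984.

N. Wies, Y. Levine, and A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. *ICLR*, 2023.

## A PROOFS

### A.1 Above the Threshold

*Proof of Lemma 2.* Write $\mathrm{in}(u)$ for the wires feeding $u$. Splitting paths by their last edge gives
$$w(u)=1+q\sum_{u'\in\mathrm{in}(u)}w(u').\tag{1}$$

Fix a gate $g$, and explore backwards with a queue that initially holds $\mathrm{in}(g)$. At each step, remove a wire $u$ and check whether it is visible. If it is not, enqueue those of its inputs that have never been enqueued. Every wire of $\partial g$ is removed at some step. No wire is removed twice, so each removed gate is unsupervised with probability $q$, independently of the past.

The total $w$-weight of the queue starts at no more than $k\chi$. At step $i$ it increases by at most
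$$X_i=-w(u)+\mathbf 1[u\text{ is not visible}]\sum_{u'\in\mathrm{in}(u)}w(u').$$
Set $X_i=-1$ once the queue is empty. By (1), each $X_i$ has conditional mean $-1$. Given the past, it lies in an interval of length at most $k\chi$.

If $|\partial g|>B$, the queue is nonempty after $B$ steps. Since $B\ge2k\chi$, this implies
$$\sum_{i\le B}(X_i+1)>B-k\chi\ge B/2.$$
By the Azuma–Hoeffding inequality, this has probability at most $\exp(-B/(2k^2\chi^2))\le\delta/(2s)$. A union bound over $g$ finishes the proof. □

*Proof of Theorem 1.* Fix $R$ satisfying Lemma 2. Let $H$ bound the number of candidates per gate. We can take $H=1$ for known wiring and $H=(s+1)^B$ otherwise.

**Claim 1:** Every prediction that is made is correct.

*Proof:* Use induction over the supervised gates. On clean inputs, all earlier visible wires are evaluated correctly. Since $\partial g$ determines $g$, this candidate is never discarded and its table is correct. Any prediction agrees with that table.

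**Claim 2:** Given the earlier predictors, the probability that a test input is clean for $g$ and the predictor of $g$ abstains is at most $H(2^B+2)/(m+1)$.

*Proof:* Abstention requires a remaining candidate $Q$ whose entry for the test input is missing or wrong. Fix $Q$. The $m$ training examples and the labeled test example are exchangeable, so we count the examples that could play the role of the test example in this event.

For a missing entry, the example must be the only clean one with its pattern on $Q$. There are at most $2^B$ such examples. For a wrong entry, the $m+1$ examples must contain a conflicting pair, and removing the test example must remove every conflict. It then belongs to that pair, so there are at most two choices. A union bound over $Q$ proves the claim.

If the final predictor abstains, some supervised gate is the first to abstain, and the input is clean for that gate. The expected error is therefore at most $sH(2^B+2)/(m+1)$. Take $m=\lceil2sH(2^B+2)/(\epsilon\delta)\rceil$. By Markov's inequality, the error exceeds $\epsilon$ with probability at most $\delta/2$. The running time is polynomial in $s$, $H$ and $m$. □

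### A.2 The Vault

Fix $k$, $b$ and $q$ with $qb>1$. We describe trees with open input positions, called *slots*, into which other trees are plugged.

**Modules.** If $b=k$, set $j=\ell=1$. Otherwise choose integers $1\le j<\ell$ with $1/q<k^{j/\ell}<b$. A *module* is a tree with $\ell$ levels of gates. The first $j$ levels have fan-in $k$ and the rest have fan-in one. It has $K=k^j$ slots, and $q^\ell K>1$.

Mark each slot independently with probability $x$. Let $\varphi(x)$ be the probability that an entirely unsupervised path joins the top gate to a marked slot. Then $\varphi$ is a composition of $\ell$ maps of the form $x\mapsto q(1-(1-x)^d)$ with $d\in\{1,k\}$. It is increasing, with $\varphi(0)=0$ and $\varphi'(0)=q^\ell K>1$.

Hence there are $\pi,\xi\in(0,1)$ such that $\varphi(x)\ge(1+\xi)x$ on $[0,\pi]$. Also $\varphi(x)\ge\pi$ for $x\ge\pi$. Set $\theta=q^4\pi^4$, and choose a constant $L\ge1$ such that the $L$-fold iterate satisfies
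$$\varphi^{L}(\theta)\ge\pi.\tag{2}$$
If $b<k$, take $L$ large enough that also $4K^L\le b^{\ell L}$. This is possible because $K<b^\ell$.

**Skeletons.** A *trunk* is a tree of $L$ layers of modules, and has $M=K^L$ slots. A *stage* consists of a binary tree of three *head* gates, fed by four trunks. A *skeleton* of height zero is a slot. A skeleton of height $i$ is a stage with a skeleton of height $i-1$ in each of its $4M$ slots.

Trunk gates always compute the XOR of their inputs. An *XOR skeleton* is one whose head gates also compute XOR.

**Cells.** A *cell* is an XOR skeleton of height $t$, together with the following gates. Slot $i$ holds a *key gate*, which reads its own input $a_i$ and outputs $\sigma_ia_i$. One further gate XORs the top of the skeleton with an input $c$. The cell therefore outputs $c\oplus\langle\sigma,a\rangle$.

To encode a bit $v$ in a cell, draw $a$ uniformly and set
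$$c=v\oplus\langle\sigma,a\rangle\oplus e,\qquad e\sim\mathrm{Bernoulli}(\eta),\quad\eta=\frac1{8M^2}.$$
The cell then outputs $v\oplus e$.

**Vaults.** A vault of height zero is a cell. A vault of height $i$ is a stage with a vault of height $i-1$ in each slot. Its head computes
$$(o_1\wedge o_2)\vee(o_3\wedge o_4),$$
where $o_1,\dots,o_4$ are the outputs of its trunks. To encode $v$, treat the four trunks independently. For each, draw $M$ bits uniformly subject to having XOR equal to $v$, and encode them recursively in its slots.

The formula $V$ is the vault of height $t$. All its cells have separate inputs and separate keys. It has $O((4M)^{2t})=\mathrm{poly}(n)$ wires.

Let $\alpha$ be the LPN exponent for noise rate $\eta$, and set $\kappa=\min\{\alpha,1/2\}/2$. Call a running time or sample size *feasible* if it is $2^{O(n^\kappa)}$. Call a quantity *tiny* if it is $2^{-\Omega(n^{2\kappa})}$. A feasible multiple of a tiny quantity is tiny.

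*Proof of Lemma 5(a).* Let $\eta_i$ be the largest decoding error at height $i$, over all keys and both bits. Then $\eta_0=\eta$. At height $i$, each trunk differs from $v$ with probability at most $M\eta_{i-1}$, and the four trunks are independent.

If $v=1$, an error requires a wrong trunk in each of the two pairs. If $v=0$, it requires both trunks of one pair to be wrong. In either case $\eta_i\le4(M\eta_{i-1})^2$, that is,
$$4M^2\eta_i\le(4M^2\eta_{i-1})^2.$$
Since $4M^2\eta_0=1/2$, we get $\eta_t\le2^{-2^t}=2^{-\sqrt n}$. □

*Proof of Lemma 5(b).* Define *shielded* from the bottom up.

- A key gate is shielded if it is unsupervised.
- A stage, with its slots filled, is shielded if its three head gates are unsupervised and each trunk has an entirely unsupervised path from its top gate to a slot with shielded contents.
- A cell is shielded if its top gate is unsupervised and its skeleton is shielded.

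A key gate is shielded with probability $q\ge\theta$. Suppose the contents of each slot of a stage are shielded with probability at least $\theta$. These events concern disjoint sets of gates, so they are independent. By (2), each trunk has the required path with probability at least $\pi$. The stage is therefore shielded with probability at least $q^3\pi^4=\theta/q\ge\theta$.

By induction, the skeleton of a cell is shielded with probability at least $\theta/q$. The cell is then shielded with probability at least $\theta$. The same induction through the upper $t$ stages gives the claim for $V$. □

*Proof of Lemma 5(c).* Fix a supervised set for which $V$ is shielded. Starting from the top, choose one witnessing path in each trunk that is reached. The *core* consists of these paths, together with the head gates, cell top gates and key gates that are reached.

The core contains $4^t=n$ cells, and each of them contains $n$ core key gates. Every core gate is unsupervised. Because $V$ is a tree, every gate on the path from a core gate to the top of $V$ is also in the core. Consequently:

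$(*)$ Every supervised gate of $V$ is a function of the inputs and of the key bits outside the core.

In a core cell, split $\sigma$ and $a$ into their core and remaining coordinates. The encoding is
$$c=v\oplus\langle\sigma_{\rm rest},a_{\rm rest}\rangle\oplus\big(\langle\sigma_{\rm core},a_{\rm core}\rangle\oplus e\big).$$
Across examples, the vectors $a_{\rm core}$ and the bracketed bits are LPN samples with the $n$-bit secret $\sigma_{\rm core}$. By $(*)$, the views can be generated from these samples without knowing $\sigma_{\rm core}$ or $e$.

Replace the bracketed bits by uniform bits, one core cell at a time. Feasible algorithms have circuits of size below $2^{n^\alpha}$ for large $n$. So each replacement changes their acceptance probability by at most $2^{-n^\alpha}$, and the total change is tiny. Call the resulting process the *ideal* encoding. In it, the inputs $(a,c)$ of every core cell are uniform.

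We claim that, for fixed key bits outside the core, the ideal inputs have the same distribution for $v=0$ and $v=1$. This holds for a core cell. For a core vault of height $i$, consider one trunk. The $M-1$ shares in its non-core slots are independent and uniform, whatever $v$ is. The remaining share goes to a core vault of height $i-1$, whose ideal inputs do not depend on that share by induction. This proves the claim.

The simulator draws the non-core key bits once. For each example it runs the ideal encoding of $0$ and computes the supervised gates using $(*)$. □

### A.3 Below the Threshold

*Proof of Theorem 3.* Take an XOR skeleton of height $t$, and place a vault with an independent uniform key in each of its $(4M)^t\ge n$ slots. The distribution $\mathcal D$ encodes an independent uniform bit in each vault. The wiring is a tree of depth $O(t)$ and size $s$, where $n\le s\le n^{O(1)}$.

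We first check its growth. If $b=k$, the bound is automatic. Otherwise list the largest fan-in at each level, from the top. This list is periodic, apart from the level of cell top gates and the level of key gates. A period has $\ell L+2$ entries, whose product is $4K^L\le b^{\ell L}$. Since $N_r(u)$ is at most a product of $r$ consecutive entries, the growth is $(A,b)$ for a constant $A$.

By Lemma 5(b), some vault is shielded except with probability $e^{-\theta n}$, which is tiny. Fix such an $R$ and a shielded vault $V$. Consider the experiment that trains a feasible learner and tests it on one fresh input. We modify it twice.

First, in every training example and in the test example, replace the output of $V$ by the bit that was encoded in $V$. Use this bit when evaluating the gates above $V$, including the target. By Lemma 5(a), this changes the success probability by a tiny amount.

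The experiment is now a feasible computation on the encoded bits, the views of $V$ and independent randomness. Second, replace the views of $V$ by simulated views. By Lemma 5(c), applied conditionally on the encoded bits, the change is again tiny.

Let $v$ be the bit assigned to $V$ in the test example. In the final experiment, $v$ is uniform and independent of the training data, the test input and the other vaults. The target is $v$ XORed with the outputs of the other vaults. The learner therefore succeeds with probability exactly $1/2$.

Its success probability in the original experiment is thus at most $1/2+2^{-n^\kappa}$ for large $n$, on average over the keys. The keys are independent of $R$, so some fixed choice of keys satisfies the same bound on average over $R$. Choosing $\gamma>0$ with $s^\gamma\le n^\kappa$ completes the proof. □

*Proof of Theorem 4.* Use vaults with $b=k$, and set $\gamma=\kappa$. Let $U$ be a universal circuit of size $\mathrm{poly}(n)$ with two-input gates (Valiant, 1976). Thus $U(x,y)=C(x)$ for a program $y$ that is efficiently computable from $C$. We may assume that the output gate of $U$ feeds no other gate.

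**The padding.** For each example, draw an independent uniform mask $\lambda_g$ for each program wire and each non-output gate $g$ of $U$. Set $\lambda_g=0$ for the wires of $x$ and for the output.

For a program wire, let $T_g=\lambda_g$. For a gate $g=G(u,u')$, let $T_g$ be the four-bit table
$$T_g(\beta,\beta')=G(\beta\oplus\lambda_u,\ \beta'\oplus\lambda_{u'})\oplus\lambda_g.$$
Split each $T_g$ into $n$ uniformly random XOR shares $T_g^1,\dots,T_g^n$. Encode each bit of each share in its own vault. The padding $z$ consists of all the vault inputs. The compiler draws the vault keys once, independently and uniformly. The resulting sampler does not depend on $C$ or $x$.

**The circuit.** The circuit $C'$ computes the masked value $\bar g=g\oplus\lambda_g$ of every wire of $U$. The wires of $x$ need no computation. For every other wire, $\bar g$ is computed by a binary XOR tree over $n$ *selectors*.

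- For a program wire $g$, the compiler splits $y_g$ once into random shares $y_g^1,\dots,y_g^n$. Selector $i$ is a single gate that XORs the decoded bit $T_g^i$ with the constant $y_g^i$.
- For a gate $g=G(u,u')$, selector $i$ is a fixed constant-size circuit of fan-in two. It reads $\bar u$, $\bar u'$ and the four decoded bits of $T_g^i$, and outputs $T_g^i(\bar u,\bar u')$.

If all vaults decode correctly, induction over $U$ shows that every masked value is correct. The output has mask zero, so it equals $C(x)$. Lemma 5(a) and a union bound prove (a).

**The simulation.** Call an index $i$ *safe* for $g$ if the vaults of $T_g^i$ are all shielded and all gates of selector $i$ are unsupervised. This has probability bounded below by a positive constant, independently over $i$. Except with tiny probability, every program wire and gate $g$ has a safe index. Fix such an $R$, and choose one safe index $i(g)$ for each $g$.

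As before, replace all vault outputs by their encoded bits. Then replace the views of the vaults at the indices $i(g)$ by simulated views, one vault at a time. By Lemma 5, the total change for a feasible distinguisher is tiny.

The output of selector $i(g)$ is the XOR of $\bar g$ with the outputs of the other selectors. Its own gates are unsupervised. Each modified example can therefore be generated from $x$, the simulated views, the keys of the other vaults, fresh encoding randomness, and:

1. the constants $y_g^i$ with $i\ne i(g)$;
2. the shares $T_g^i$ with $i\ne i(g)$;
3. the masked values $\bar g$.

The constants in item 1 are uniform and independent of $C$. The shares in item 2 are uniform and independent of the masks and of item 1. Conditional on both, the masked values of the program wires and non-output gates are independent uniform bits, because each has its own fresh mask. The masked value of the output is $C(x)$.

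The simulator draws the keys and item 1 once. It draws items 2 and 3 afresh for each example, setting the output to the given label. This reproduces the modified examples exactly. The padding uses only item 2 and the vault samplers, so it does not use the label. This proves (b). □
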